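\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mean}{\textnormal{\textsc{Mean}}}
\newcommand{\Scale}{\textnormal{\textsc{Scale}}}
\newcommand{\Select}{\textnormal{\textsc{Select}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{Parameter-Free Locally Private Convex Optimization\\ in an Unknown Geometry: The Sample Complexity Is Cubic}
\author{Claude}
\date{Autonomous unpublished manuscript}

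\begin{document}
\maketitle

\begin{abstract}
We study convex risk minimization under $\eps$-local differential privacy ($\eps$-LDP) when the learning rate, the clipping threshold and the preconditioner are all unknown.
The learning rate alone can be removed at a logarithmic cost. We determine the cost of removing all three.
We give PECAN (Private Ellipsoid with Clipping And Noise), an efficient one-pass algorithm for general convex losses, and we prove a matching lower bound for all sequentially interactive protocols.
In particular, learning halfspaces with small margin $\gamma$ to error $\alpha$ takes $\Theta(d^3\ln(1/\gamma)/(\alpha\eps)^2)$ users.
Gaussian least squares with a large condition number $\kappa$ takes $\Theta(d^3\ln\kappa/\eps^2)$ users to reach constant excess risk, while $O(d^2/\eps^2)$ suffice when the right preconditioner is given.
\end{abstract}

\section{Introduction}

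This paper asks how many users are needed to minimize a convex risk under local differential privacy if no part of the optimizer may be tuned to the data.

Let $R(w)=\E_{x\sim P}[\ell(w,x)]$, where $\ell$ is convex in $w\in\R^d$ and each user holds one sample $x$.
The usual method is stochastic subgradient descent (SGD), in which each user clips a subgradient and releases a noisy copy of it.
This involves three choices: a learning rate, a clipping threshold, and the coordinates in which clipping and noise are applied, that is, a preconditioner.
Every trial run spent on these choices consumes users or privacy.
\citet{JO19} showed that the first choice can be avoided: their algorithm BANCO matches tuned private SGD up to a logarithmic factor.
However, it needs a bound on the subgradients, and its error is proportional to that bound times the Euclidean norm of the optimum.
In poorly chosen coordinates this product is arbitrarily large, even on an easy problem.

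Without privacy, the choice of coordinates has no statistical cost, because empirical risk minimization is affine invariant.
We show that under LDP it has a polynomial cost, and we determine the resulting sample complexity up to constants.
For two basic problems the answer is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Problem & Number of users\\
\hline
Gaussian least squares, excess risk $1/4$, known covariance & $O(d^2/\eps^2)$\\
Same, unknown covariance with condition number $\kappa$ & $\Theta(d^3\ln\kappa/\eps^2)$\\
Halfspaces with margin $\gamma$, any distribution, error $\alpha$ & $\Theta(d^3\ln(1/\gamma)/(\alpha\eps)^2)$\\
\hline
\end{tabular}
\end{center}
The last two lines hold when $\kappa$ and $1/\gamma$ lie between a fixed polynomial in the other parameters and $\exp(\exp(d^{1/3}))$.
So there is no analogue of BANCO for the preconditioner.
The solution has only $d$ coordinates, but each additional bit of ill-conditioning costs order $d^3/\eps^2$ users.

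Both upper bounds come from one algorithm for general convex losses, which we present in Section~\ref{sec:upper}.
It is an ellipsoid method whose cuts are estimated only to constant relative accuracy and are valid only on average.
It needs no smoothness, and its guarantee holds with high probability.
The lower bound is in Section~\ref{sec:lower}.
It applies to arbitrary randomizers and to improper predictors, with no limit on computation or on the number of rounds.
Section~\ref{sec:future} lists open questions.

\textbf{Related work.}~~
After \citet{JO19}, parameter-free methods were extended to unknown symmetric privacy noise \citep{vdH19} and to high-probability guarantees \citep{ZC22,CH22}.
\citet{CH24} showed that tuned SGD cannot always be matched when the scales of both the optimum and the subgradients are unknown. Our general guarantee is therefore stated in terms of a noise level of the instance.
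In private optimization, preconditioners are often obtained from public data \citep{LZRS22,Amid22}.
Under \emph{central} approximate privacy, least squares can be solved with nearly linearly many samples and no dependence on $\kappa$ \citep{Brown24}, although an unknown covariance does rule out dimension-free mean estimation \citep{Gaucher26}.

In the local model, halfspaces are learnable with $\mathrm{poly}(d,\ln(1/\gamma),1/\alpha,1/\eps)$ users, by combining the statistical query algorithms of \citet{BFKV98} or \citet{DV08} with the simulation of \citet{KLNRS11}.
Exponential lower bounds hold without interaction \citep{DanF19,DagF20}.
To our knowledge, the correct polynomial for interactive protocols was not known.
\citet{FGV17} gave a center-of-gravity method which, under LDP, uses $\tilde O(d^4/(\alpha\eps)^2)$ users and has error $\alpha$ times a known bound on the range of the losses.
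The closest works on ill-conditioning concern bounded linear models.
\citet{CR25} obtain regret $\tilde O(\sqrt{d^3T}/\eps)$ for LDP linear contextual bandits in exponential time.
\citet{CLRS25} learn a normalizing matrix privately and characterize LDP linear regression up to polynomial factors in $d$.
Our results concern precisely these polynomial factors. We know of no earlier cubic lower bound for interactive regression or halfspace learning.

\section{Problem Definition and Preliminaries}
\label{sec:setting}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $c,C$ for positive absolute constants.
Throughout, $\eps\in(0,1]$ and $\alpha,\delta\in(0,1/2]$. All spaces are standard Borel and all maps are measurable.

\begin{defn}[Sequentially interactive LDP]
In an $\eps$-LDP protocol with $T$ users, user $t$ holds an independent sample $x_t\sim P$.
Based on its own randomness and the earlier messages, the server chooses a kernel $Q_t$ with $Q_t(S|x)\le e^\eps Q_t(S|x')$ for all $S,x,x'$, and receives a message drawn from $Q_t(\cdot|x_t)$.
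After the last message it outputs a predictor.
\end{defn}

\paragraph{Assumptions.}
The loss $\ell(\cdot,x)$ is convex, and $\nabla\ell$ denotes a subgradient.
The risk is finite and has a minimizer $w^\star$. Let $\cE(w)=R(w)-R(w^\star)$.
We are given bounds $D,G$ and a resolution $\tau\in(0,GD]$ with
\[
\|w^\star\|\le D,\qquad \E\sup_{\|w\|\le4D}\|\nabla\ell(w,x)\|\le G .
\]
These may be very loose, since they affect the number of users only through $L=\ln\frac{4GD}{\alpha\tau}$.

\paragraph{Noise level.}
We measure noise by how much an $\alpha$ fraction of the population can contribute to a difference of losses:
\[
\Delta_\alpha=\sup\Big\{\E\big[\psi(x)\,|\ell(w,x)-\ell(w^\star,x)|\big]-\tfrac12\cE(w)\ :\ \|w\|\le4D,\ 0\le\psi\le1,\ \E\psi\le\alpha\Big\}.
\]
This is a form of resilience \citep{SCV18}.
Apart from the range of $w$, it does not refer to any coordinates. The algorithm does not know it.
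In the following two examples the bound is independent of $D$.

\emph{Least squares.} Let $\ell(w,(a,y))=(\la w,a\ra-y)^2$ and $y=\la w^\star,a\ra+\zeta$, where $\zeta$ is independent of $a$, with mean $0$ and variance $\nu^2$.
Suppose $\E\la a,v\ra^4\le3(\E\la a,v\ra^2)^2$ for all $v$, as holds for every Gaussian.
By Cauchy--Schwarz, the first term in $\Delta_\alpha$ is at most $\sqrt\alpha\,(\sqrt3\,\cE(w)+2\nu\sqrt{\cE(w)})$. Hence, for every covariance,
\begin{equation}\label{eq:ls}
\Delta_\alpha\le4\alpha\nu^2\qquad\text{if }\alpha\le1/48 .
\end{equation}

\emph{Heavy tails in an unknown norm.} Suppose that, for some norm, $|\ell(w,x)-\ell(w^\star,x)|\le\Gamma(x)\|w-w^\star\|_\circ$ with $\E\Gamma^q\le G_0^q$ and $q>1$.
Suppose also that $\cE(w)\ge\mu_0\|w-w^\star\|_\circ^2$ whenever $\|w-w^\star\|_\circ\le t_0$.
H\"older's inequality and convexity of $\cE$ give $\Delta_\alpha\le G_0^2\alpha^{2-2/q}/(2\mu_0)$ once $G_0\alpha^{1-1/q}\le\mu_0t_0/2$.

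\paragraph{Private means.}
Let $v$ map data to a Euclidean unit ball. The routine $\Mean(v)$ averages the following variant of the randomizer of \citet{DJW18} over $n$ fresh users.
The user draws a unit vector $\tilde v=\pm v(x)/\|v(x)\|$ with mean $v(x)$, using any direction if $v(x)=0$.
The server publishes $z\sim N(0,I)$. The user sends the bit $\sign\la z,\tilde v\ra$, flipped with probability $1/(1+e^\eps)$.
The server multiplies this bit by $\sqrt{\pi/2}\coth(\eps/2)\,z$.

This is $\eps$-LDP. It is unbiased because $\E_z[\sign\la z,\tilde v\ra z]=\sqrt{2/\pi}\,\tilde v$.
Its component along a unit vector $e$ has absolute value at most $C|\la z,e\ra|/\eps$, and is therefore subgaussian. Thus
\begin{equation}\label{eq:subg}
\E\exp\la u,\Mean(v)-\E v\ra\le\exp\big(C\|u\|^2/(n\eps^2)\big)\qquad\text{for all }u .
\end{equation}
Matrices are treated as vectors with the Frobenius norm.

\paragraph{Private thresholds.}
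We clip at a private quantile, as do \citet{ATMR21}.
The routine $\Scale(V,\bar V)$ takes a function $V\ge0$ and a bound $\bar V\ge\E V$.
Let $J$ be the least positive integer with $2^J\tau\ge2\bar V/\alpha$.
To examine a level $j<J$, it uses $\Mean$ to get an estimate $\hat p_j$ of $\PP(V>2^j\tau)$, and calls $j$ \emph{low} if $\hat p_j\le3\alpha/8$. Level $J$ is low by definition.
If level $0$ is low, it returns ``small''.
Otherwise it finds by bisection a low level $j$ such that $j-1$ is not low, and returns
\[
\lambda=2^j\tau,\qquad \psi(x)=\frac{3\alpha}{8\hat p_{j-1}}\one[V(x)>\lambda/2]\in[0,1].
\]
Suppose all the estimates are accurate to $\alpha/8$. Then ``small'' implies $\PP(V>\tau)\le\alpha/2$. In the other case, using Markov's inequality if $j=J$,
\begin{equation}\label{eq:scale}
\PP(V>\lambda)\le\alpha/2,\qquad \alpha/4\le\E\psi\le\alpha/2,\qquad \psi(x)>0\ \Rightarrow\ V(x)>\lambda/2 .
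\end{equation}

\section{Parameter-free Stochastic Optimization in an Unknown Geometry}
\label{sec:upper}

PECAN, shown in Algorithm~\ref{alg}, maintains the ellipsoid $\{u:\|A_t(w_t-u)\|\le1\}$.
Users express their subgradients in the coordinates of this ellipsoid and clip them.
If the mean $\mu$ of the clipped subgradients is large, the ellipsoid shrinks along $\mu$, as in the classical ellipsoid method.
If $\mu$ is too small to measure, it shrinks along the individual subgradients, in the spirit of the rescaled perceptron \citep{DV08}.
One unbiased matrix estimate covers both cases.

\begin{algorithm}[t]
\caption{Private Ellipsoid with Clipping And Noise (PECAN)}
\label{alg}
\begin{algorithmic}[1]
\STATE Set $\beta=1/128$, $\eta=\beta/(200d)$, $K=\lceil2dL/(\eta\beta)\rceil$, $w_1=0$, $A_1=I/(4D)$
\FOR{$t=1$ \TO $K$}
\STATE Let $g(x)=A_t^{-\top}\nabla\ell(w_t,x)$ if $\|w_t\|\le4D$, and $g(x)=GA_t^{-\top}w_t/\|w_t\|$ otherwise
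\STATE Get $(\lambda,\psi)$ from $\Scale(\|g\|,G\|A_t^{-1}\|)$; leave the loop if it returns ``small''\label{ln:scale}
\STATE Clip: $\bar g=g/\max(\lambda,\|g\|)$
\STATE Set $\tilde\mu=\Mean(\bar g)$, $s=\max(\alpha,\|\tilde\mu\|)$, and $h(x)=\frac12\big(\psi(x)\bar g(x)+\tilde\mu/s\big)$\label{ln:pilot}
\STATE Set $\hat b=\Mean(\bar g)/s$ and $\hat X=\Mean(\bar gh^\top)/s$; leave the loop if $\max(\|\hat b\|,\|\hat X\|)>2$\label{ln:est}
\STATE Update the shape: $A_{t+1}=(I+\eta Z_t)A_t$, where $Z_t=\hat X+\frac{\beta-\tr\hat X}{d}I$
\STATE Update the center: $w_{t+1}=w_t-\eta A_{t+1}^{-1}\hat b$
\ENDFOR
\STATE Return the result of $\Select$ on the \emph{candidates}, the computed $w_t$ with $t\le K$ and $\|w_t\|\le4D$
\end{algorithmic}
\end{algorithm}

The routine $\Select$ is quick-select with unreliable comparisons, as analyzed by \citet{AFJOS18}.
To compare $w$ with $w'$, let $f=\ell(w,\cdot)-\ell(w',\cdot)$ and run $\Scale(|f|,8GD)$.
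If it returns ``small'', then $w$ wins. Otherwise $w$ wins exactly when $\Mean(f/\max(\lambda,|f|))\le0$.
$\Select$ picks a uniformly random pivot and compares it with all other candidates.
It returns the pivot if none beats it, and otherwise recurses on those that do.
It is cut off, with an arbitrary output, after $5K\lceil\log_2(4/\delta)\rceil$ comparisons.

Let $C_0$ be a large absolute constant. Each call to $\Mean$ in lines~\ref{ln:pilot} and~\ref{ln:est} uses $n_1=\lceil C_0(d+\ln(K/\delta))/(\alpha\eps)^2\rceil$ users. Every other call uses $n_2=\lceil C_0\ln(K/\delta)/(\alpha\eps)^2\rceil$ users.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} is $\eps$-LDP, and receives one bit from each of at most
\[
T=O\left(\frac{d^2L\,\big(d+\ln^3(dL/\delta)\big)}{\alpha^2\eps^2}\right)
\]
users. With probability at least $1-\delta$, its output satisfies $R(\hat w)-R(w^\star)\le52(\Delta_\alpha+\tau)$.
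\end{theorem}

The input $\alpha$ needs no tuning: $\Delta_\alpha$ is nondecreasing, so one takes the smallest $\alpha$ that the number of users allows.
Apart from evaluating losses and subgradients, the work is $O(d^2)$ arithmetic operations per user.

We apply the algorithm to two classes of distributions of $x=(a,y)$.
\begin{itemize}
\item $\mathcal G(d,\kappa)$: $a\sim N(0,\Sigma)$ with $I\preceq\Sigma\preceq\kappa I$, and $y=\la w^\star,a\ra+\zeta$, with independent $\zeta\sim N(0,1)$ and $\la w^\star,\Sigma w^\star\ra\le1$. The loss is the squared error.
\item $\mathcal H(d,\gamma)$: $\|a\|=1$, $y=\pm1$, and $y\la u,a\ra\ge\gamma$ almost surely for some unit vector $u$.
\end{itemize}

\begin{cor}\label{cor}
There are efficient $\eps$-LDP protocols with the following guarantees, each with probability $2/3$.
\begin{enumerate}
\item[(a)] If $2d\le\kappa\le\exp(\exp(d^{1/3}))$, then $O(d^3\ln\kappa/\eps^2)$ users give excess risk at most $1/4$ on $\mathcal G(d,\kappa)$.
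\item[(b)] If $1/\alpha\le1/\gamma\le\exp(\exp(d^{1/3}))$, then $O(d^3\ln(1/\gamma)/(\alpha\eps)^2)$ users give a halfspace with error at most $\alpha$ on $\mathcal H(d,\gamma)$.
\end{enumerate}
\end{cor}

For comparison, suppose $\Sigma$ is known in (a).
Whiten the features and run projected SGD on the unit ball, clipping gradients at $M\sqrt d$ and sending each through the randomizer above.
The gradients have second moment $O(1)$ in every direction, so by Cauchy--Schwarz and Markov the clipping bias is $O(1/M)$.
The estimates have second moment $O(M^2d^2/\eps^2)$.
The standard SGD bound gives expected excess risk $O(Md/(\eps\sqrt T)+1/M)$, so $O(d^2/\eps^2)$ users suffice.

\subsection{Proof}

Call a function $\phi$ of the data \emph{admissible} if $0\le\phi\le2$ and $\E|\phi-1|\le\alpha$.
Under \eqref{eq:scale},
\begin{equation}\label{eq:adm}
\phi=\min(1,\lambda/V)\,(1-\psi\,\omega)\quad\text{is admissible for every function $\omega$ with }|\omega|\le1,
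\end{equation}
because $|\phi-1|\le\one[V>\lambda]+\psi$.
Write $w\preceq w'$ if $\E[\phi(x)(\ell(w,x)-\ell(w',x))]\le2\tau$ for some admissible $\phi$.
In words, $w$ is as good as $w'$ after a slight reweighting of the population.

\begin{prop}\label{prop:list}
With probability at least $1-\delta/2$, some candidate satisfies $w_t\preceq w^\star$.
\end{prop}

\begin{proof}
Every executed update has $\|Z_t\|\le5$. So $A_t$ is invertible, $\|A_t^{-1}\|\le4D\cdot2^t$, and each call to $\Scale$ makes $O(\ln K)$ estimates.
In round $t$, put $\mu=\E\bar g$, $b=\mu/s$ and $X=\E[\bar gh^\top]/s$, with expectations over $x$ only.
Let $\varrho=\tau/(2G)$. We track the $2d$ points $u=w^\star\pm\varrho e_i$, which have norm at most $2D$. For each of them let
\[
v_t=A_t(w_t-u),\qquad N_t=\big\la\hat X-X,\ v_tv_t^\top-\tfrac{\|v_t\|^2}{d}I\big\ra-\la\hat b-b,v_t\ra .
\]
Set $N_t=0$ instead if $\|v_t\|>1$ or if line~\ref{ln:est} of round $t$ is not reached.

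\emph{The good event.}
We always have $\|\bar g\|,\|h\|\le1$ and $s\ge\alpha$.
By \eqref{eq:subg} and a union bound over $1/4$-nets of the sphere, the following hold in all rounds with probability at least $1-\delta/4$:
the scalar estimates are accurate to $\alpha/8$, $\|\tilde\mu-\mu\|\le\alpha/32$, and $\|\hat b-b\|,\|\hat X-X\|\le1/2$.

By \eqref{eq:subg} again, given everything before line~\ref{ln:est}, we have $\E e^{zN_t}\le e^{z^2\varsigma^2}$ for all $z\in\R$, where $\varsigma^2=C/(n_1\alpha^2\eps^2)$.
So $\exp(12\varsigma^{-2}(2\eta N_t-50\eta^2))$ has conditional mean at most $1$.
By Markov's inequality, except with probability $2dK^2e^{-6/\varsigma^2}\le\delta/4$,
\begin{equation}\label{eq:mart}
\sum_{t=i}^j(2\eta N_t-50\eta^2)<\frac12\qquad\text{for all $i\le j\le K$ and all tracked points.}
\end{equation}
Assume that these events hold and that no candidate satisfies $w_t\preceq w^\star$. We derive a contradiction.

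\emph{The cut is valid on average.}
In every round, for every tracked point and every admissible $\phi$,
\begin{equation}\label{eq:cut}
\E[\phi\,\la g,v_t\ra]>\tau .
\end{equation}
Indeed, if $\|w_t\|\le4D$, then convexity gives $\la g,v_t\ra\ge\ell(w_t,x)-\ell(u,x)$, and $\E[\phi\,|\ell(u,x)-\ell(w^\star,x)|]\le2G\varrho=\tau$.
So a failure of \eqref{eq:cut} would give $w_t\preceq w^\star$.
If $\|w_t\|>4D$, then $\la g,v_t\ra>2GD\ge2\tau$ and $\E\phi\ge1/2$.

Now suppose $\|v_t\|\le1$.
Line~\ref{ln:scale} does not return ``small'', since $\phi=\one[\|g\|\le\tau]$ would then violate \eqref{eq:cut}.
Line~\ref{ln:est} does not exit either, since $\|b\|\le33/32$ and $\|X\|\le(\alpha/2+\|\mu\|)/(2s)\le1$.
Let
\[
\chi=1-\frac{\la\tilde\mu,v_t\ra}{2s}\ge\frac12,\qquad \phi=\min\Big(1,\frac{\lambda}{\|g\|}\Big)\Big(1-\frac{\psi\la\bar g,v_t\ra}{2\chi}\Big).
\]
This $\phi$ is admissible by \eqref{eq:adm}, so
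\begin{equation}\label{eq:drift}
\la b,v_t\ra-v_t^\top Xv_t=\frac1s\E\big[\la\bar g,v_t\ra(1-\la h,v_t\ra)\big]=\frac{\chi}{s\lambda}\E[\phi\la g,v_t\ra]>0 .
\end{equation}
By \eqref{eq:scale}, $\E[\psi\|\bar g\|^2]\ge\alpha/16$. Also $\la\mu,\tilde\mu\ra/s\ge\|\tilde\mu\|^2/s-\alpha/32$. Therefore
\begin{equation}\label{eq:trace}
\tr X=\frac1{2s}\Big(\E[\psi\|\bar g\|^2]+\frac{\la\mu,\tilde\mu\ra}{s}\Big)\ge\frac{\alpha}{64s}+\frac{\|\tilde\mu\|^2}{2s^2}\ge\frac1{64}=2\beta .
\end{equation}

\emph{The tracked points stay in the ellipsoid.}
The update gives $v_{t+1}=v_t+\eta(Z_tv_t-\hat b)$, a step of length at most $7\eta$ when $\|v_t\|\le1$.
In that case \eqref{eq:drift} and \eqref{eq:trace} give $\la v_t,Z_tv_t-\hat b\ra\le N_t-\beta\|v_t\|^2/d$.
Since $\beta/d=200\eta$,
\[
\tfrac12\le\|v_t\|\le1\quad\Longrightarrow\quad\|v_{t+1}\|^2\le\|v_t\|^2+2\eta N_t-50\eta^2 .
\]
We have $\|v_1\|\le1/2$. Suppose that $\|v_{j+1}\|>1$ for a first $j$, and let $i-1$ be the last earlier time at which the norm is at most $1/2$.
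Then $\|v_i\|\le0.6$, and summing over $t=i,\dots,j$ contradicts \eqref{eq:mart}.
So all $K$ rounds are completed, and $\|v_{K+1}\|\le1$ for all tracked points.

\emph{The ellipsoid becomes too small.}
Subtracting the vectors $v_{K+1}$ for $w^\star\pm\varrho e_i$ gives $\|A_{K+1}e_i\|\le1/\varrho$.
By Hadamard's inequality, $\ln|\det A_{K+1}|-\ln\det A_1\le d\ln(4D/\varrho)\le dL$.
On the other hand, $\ln|1+z|\ge\operatorname{Re}z-|z|^2$ for complex $|z|\le1/2$.
Apply this to the eigenvalues of $\eta Z_t$ and use $\tr Z_t=\beta$:
\[
\ln|\det(I+\eta Z_t)|\ge\eta\beta-25d\eta^2=\tfrac78\eta\beta .
\]
Over $K$ rounds the sum exceeds $dL$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each user takes part in one call to $\Mean$, which gives privacy.
The loop uses $O(K(n_1+n_2\ln K))$ users, and $\Select$ uses $O(Kn_2\ln K\ln(1/\delta))$. Since $K=O(d^2L)$, this gives the bound on $T$.

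For the analysis of $\Select$, draw in advance the outcome of the comparison of every pair of candidates, ordered by index. No pair is compared twice, so this does not change the law of the output.
With probability at least $1-\delta/4$, all the estimates involved are accurate to $\alpha/8$.
We claim that then the winner $w$ and the loser $w'$ of any comparison satisfy $w\preceq w'$.
Let $f=\ell(w,\cdot)-\ell(w',\cdot)$. In the ``small'' case take $\phi=\one[|f|\le\tau]$.
Otherwise let $\bar f=f/\max(\lambda,|f|)$, so that $\E\bar f\le\alpha/8$, and take $\phi$ from \eqref{eq:adm} with $\omega=\sign f$.
By \eqref{eq:scale}, $\E[\phi f]=\lambda(\E\bar f-\E[\psi|\bar f|])\le0$. This proves the claim.

In any tournament, a random pivot loses to half of the others on average.
So from any stage the expected number of remaining comparisons is at most $2K$, and a single stage makes at most $K$.
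By Markov's inequality, applied repeatedly, the cutoff is reached with probability at most $\delta/4$.

Let $w_t\preceq w^\star$ be given by Proposition~\ref{prop:list}, and let $w'$ be the pivot of the last stage in which $w_t$ is present.
Then $w'$ equals or beats $w_t$, and $\hat w$ equals or beats $w'$. Hence $\hat w\preceq w'\preceq w_t\preceq w^\star$.
Finally, let $w\preceq w''$ be any two points of norm at most $4D$. The definition of $\Delta_\alpha$ with $\psi=|\phi-1|$ gives
\[
\cE(w)-\cE(w'')\le2\tau+2\Delta_\alpha+\tfrac12\cE(w)+\tfrac12\cE(w''),
\]
that is, $\cE(w)\le3\cE(w'')+4(\Delta_\alpha+\tau)$. Three applications give the constants $4$, $16$ and $52$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For (a), take $D=1$, $G=Cd\kappa$, and small constants $\alpha,\tau$, and use \eqref{eq:ls}.

For (b), use the loss $\max(0,1-y\la w,a\ra)$, which vanishes at $w^\star=u/\gamma$.
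Run the loop with $D=1/\gamma$, $G=1$, $\tau=\alpha/8$, and $\alpha/8$ in place of $\alpha$.
The loss is at least $1$ on a mistake, so the candidate from Proposition~\ref{prop:list} has error at most $2\tau+\alpha/8=3\alpha/8$.
Estimate the error of every candidate to accuracy $\alpha/4$ with $\Mean$, and return the best.

In both cases $\ln^3(dL)=O(d)$.
\end{proof}

\section{A Matching Lower Bound}
\label{sec:lower}

We now show that no protocol improves on Corollary~\ref{cor} by more than a constant factor on badly conditioned problems.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C$ such that the following holds for all $d\ge C$ and all $\eps$-LDP protocols with $T$ users, which may output arbitrary predictors.
\begin{enumerate}
\item[(a)] Let $\kappa\ge(d/\eps)^C$. If the excess risk is at most $1/4$ with probability $2/3$ on every distribution in $\mathcal G(d,\kappa)$, then $T\ge c\,d^3\ln\kappa/\eps^2$.
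\item[(b)] Let $\alpha\le1/5$ and $1/\gamma\ge(d/(\alpha\eps))^C$. If the error is at most $\alpha$ with probability $2/3$ on every distribution in $\mathcal H(d,\gamma)$, then $T\ge c\,d^3\ln(1/\gamma)/(\alpha\eps)^2$.
\end{enumerate}
\end{theorem}

The hard instance hides an easy problem behind a random linear mask.
Let $k=\lfloor d/11\rfloor$, let $\Lambda$ be large, and let $\sigma=\Lambda^{-2}$.
Draw $B\in\R^{k\times(d-k)}$ with independent $N(0,1)$ entries, and independently draw $\theta$ uniformly from the unit sphere of $\R^k$.
Under $P_{B,\theta}$ the features are
\[
a=(z,\ Bz+\sigma\xi),\qquad (z,\xi)\sim N(0,I_{d-k})\otimes N(0,I_k).
\]
The label is $y=\la\theta,\xi\ra+\zeta$ with $\zeta\sim N(0,1)$ for regression, and $y=\sign\la\theta,\xi\ra$ for classification.
In both cases the law of $y$ does not depend on $\theta$, and the density of $\xi$ given $y$ is at most $2(2\pi)^{-k/2}\le1$.
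Call a predictor \emph{accurate} if under $P_{B,\theta}$ it has excess risk below $1/2$ (regression) or error below $1/4$ (classification).

\begin{prop}\label{prop:lower}
Let $x_0$ be a fixed data point, let $p\in(0,1]$, and let the users have law $(1-p)\delta_{x_0}+pP_{B,\theta}$.
There are absolute constants $c_1,C_1$ such that, if $k\ge100$, $\Lambda\ge(d/(\eps p))^{C_1}$ and $T\le c_1k^3\ln\Lambda/(\eps p)^2$, then the output of any $\eps$-LDP protocol is accurate with probability at most $0.6$.
The probability includes the draw of $(B,\theta)$.
\end{prop}

The idea is as follows.
To see $\xi$ along one direction, a query must cancel the mask along that direction, which requires about $d\ln\Lambda$ bits of information on $B$.
Learning $\theta$ requires order $d$ directions.
On the other hand, even after we give away about half of $B$, a user reveals only $O(\eps^2p^2/d)$ bits on the rest.

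\subsection{Proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $n=400T$, $m=5k$, $r=\lceil k/100\rceil$ and $\rho=\Lambda^{-2k-2}$.
For large $C_1$ and $c_1\le1$, we have $n\le\sqrt\Lambda$ and $d^2\le\Lambda$, and $\Lambda$ exceeds any given constant.

\emph{Step 1: reduction to bits.}
We use rejection sampling, as in \citet{KLNRS11} and \citet{BS15}.
Given a kernel $Q$, let $q(\cdot|x)\in[e^{-\eps},e^\eps]$ be the density of $Q(\cdot|x)$ with respect to $Q(\cdot|x_0)$.
The server draws $o\sim Q(\cdot|x_0)$ and asks a fresh user for a bit with mean $q(o|x)/4$. It repeats this until the bit is $1$.
Each trial succeeds with probability $1/4$, and the accepted $o$ has exactly the law of the original message.
So $n$ bits simulate the protocol, except with probability $0.01$.

By averaging, we may fix the server's randomness.
Write $f_t=(q(o|\cdot)-1)/(2\eps)$ for the function used at trial $t$, and $f_t=0$ once the simulation has ended.
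Then $|f_t|\le1$ and $f_t(x_0)=0$. The function $f_t$ is determined by the earlier bits $Y_{<t}$, and
\begin{equation}\label{eq:bit}
\PP(Y_t=1\mid Y_{<t},B,\theta)=\tfrac14+\tfrac{\eps p}{2}F_t(B,\theta),\qquad F_t(B,\theta)=\E_{P_{B,\theta}}f_t .
\end{equation}
The right side of the first equation lies in $[\frac1{4e},\frac e4]$, also when $F_t$ is replaced by any other average of $f_t$.

\emph{Step 2: the bits say little about the mask.}
We condition on extra samples, in the manner of correlation rounding \citep{RT12}.
Let $j=d-k-m\ge5k$. Draw $z_1,\dots,z_j\sim N(0,I_{d-k})$ independently of everything else, and let $W=(z_l,Bz_l)_{l\le j}$. The estimate
\[
\hat F_t=\frac1j\sum_{l=1}^j\E_{\xi,y}f_t(z_l,Bz_l+\sigma\xi,y)
\]
is a function of $(W,\theta,Y_{<t})$.
Given $(B,\theta,Y_{<t})$, it averages $j$ independent variables in $[-1,1]$ with mean $F_t$. So $\E(\hat F_t-F_t)^2\le1/j$.

The information $I(B;Y_t\mid W,\theta,Y_{<t})$ is at most the expected Kullback--Leibler divergence between the law \eqref{eq:bit} and the same law with $\hat F_t$ in place of $F_t$.
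For Bernoulli laws with means $u,v$, the divergence is at most $(u-v)^2/(v(1-v))$. By the chain rule, with $Y=(Y_1,\dots,Y_n)$,
\begin{equation}\label{eq:info}
I(B;Y\mid W,\theta)\le4n\eps^2p^2/j\le320\,c_1k^2\ln\Lambda .
\end{equation}
Let the $m$ columns of $O$ be an orthonormal basis of the orthogonal complement of $z_1,\dots,z_j$, chosen as a function of these vectors.
Then $B'=BO$ is a standard Gaussian $k\times m$ matrix, independent of $(W,\theta)$.
Let $\PP'$ be the law under which $(W,\theta,Y)$ keeps its distribution and $B'$ is an independent standard Gaussian matrix.
Then $\mathrm{KL}(\PP\|\PP')=I(B';Y\mid W,\theta)$, which is bounded by \eqref{eq:info}.

\emph{Step 3: the queries see few directions.}
This step is a Gaussian analogue of Chang's lemma on large Fourier coefficients \citep{Chang02}.
Write $z=z_0+Oz'$, where $z_0$ is standard Gaussian in the span of the $z_l$ and $z'\sim N(0,I_m)$. For $v\in\R^k$ define
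\[
g_t(z',v,y)=\one[\|v\|_\infty\le\Lambda/2]\;\E_{z_0}f_t(z_0+Oz',Bz_0+v,y),\qquad H_t(v,y)=\E_{z'}g_t(z',B'z'+v,y).
\]
Both are bounded by $1$. The function $g_t$ is determined by $(W,Y_{<t})$, because $W$ determines $Bz_0$.
Let $\E_\vartheta$ denote expectation over $(\xi,y)$ when the hidden unit vector is $\vartheta$. By Markov's inequality for $\|B'z'+\sigma\xi\|^2$,
\begin{equation}\label{eq:trunc}
|F_t(B,\vartheta)-\E_\vartheta H_t(\sigma\xi,y)|\le4(\|B\|_F^2+k)/\Lambda^2\qquad\text{for every unit }\vartheta .
\end{equation}
Let a hat on $g_t$ or $H_t$ denote the unitary Fourier transform in $v$. For $\omega\in\R^k$ and $u\in\R^m$ put
\[
\Psi_t(\omega,u)=\E_y\Big|\E_{z'}\big[\hat g_t(z',\omega,y)e^{i\la u,z'\ra}\big]\Big|^2,\qquad\text{so that}\qquad \E_y|\hat H_t(\omega,y)|^2=\Psi_t(\omega,B'^\top\omega).
\]
The function $\Psi_t$ is also determined by $(W,Y_{<t})$.
Apply Plancherel's theorem in $u$, bound the Gaussian density by $(2\pi)^{-m/2}$, and then apply Plancherel's theorem in $\omega$. This gives
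\begin{equation}\label{eq:planch}
\iint\Psi_t(\omega,u)\,du\,d\omega\le(2\pi)^{m/2}\,\E_{y,z'}\int g_t(z',v,y)^2dv\le(2\pi)^{m/2}\Lambda^k .
\end{equation}

We build random subspaces $\{0\}=U_0\subseteq U_1\subseteq\dots\subseteq U_n\subseteq\R^k$.
At time $t$, start with $U=U_{t-1}$. As long as
\begin{equation}\label{eq:energy}
\int_{\dist(\omega,U)>\Lambda}\Psi_t(\omega,B'^\top\omega)\,d\omega>\rho ,
\end{equation}
draw $\omega$ from this region with density proportional to the integrand, and replace $U$ by $U+\R\omega$. Let $U_t$ be the result.
The integral is finite because $\E_y\|H_t(\cdot,y)\|_2^2\le\Lambda^k$, and each addition raises the dimension by one.
The construction of $U_t$ uses only $B'$, $W$, $Y_{<t}$ and fresh randomness.

Let $\Omega$ be the set of tuples $(\omega_1,\dots,\omega_r)$ in which each vector has distance more than $\Lambda$ from the span of its predecessors.
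Given $(B',W,\theta,Y)$, the probability that the first $r$ additions occur at times $t_1\le\dots\le t_r$ is at most
\[
\rho^{-r}\int_\Omega\prod_{i=1}^r\Psi_{t_i}(\omega_i,B'^\top\omega_i)\,d\omega_1\cdots d\omega_r .
\]
Under $\PP'$, the matrix $B'$ is independent of the functions $\Psi_t$.
For a fixed tuple in $\Omega$, the vector $B'^\top\omega_i$ given its predecessors is Gaussian with covariance at least $\Lambda^2I_m$.
So these $r$ vectors have joint density at most $(2\pi\Lambda^2)^{-mr/2}$.
Using \eqref{eq:planch} and summing over at most $n^r$ choices of times,
\[
\PP'(\dim U_n\ge r)\le(n\Lambda^{k-m}/\rho)^r=(n\Lambda^{2-2k})^r\le\Lambda^{-kr}.
\]
By data processing, every event $E$ satisfies $\PP(E)\ln(1/\PP'(E))\le\mathrm{KL}(\PP\|\PP')+\ln2$. So, for small $c_1$,
\begin{equation}\label{eq:dim}
\PP(\dim U_n\ge r)\le\frac{320\,c_1k^2\ln\Lambda+\ln2}{kr\ln\Lambda}\le0.02 .
\end{equation}

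\emph{Step 4: only the projection of $\theta$ on $U_t$ matters.}
Let $\vartheta\ne\theta$ be a unit vector with the same projection on $U_t$ as $\theta$.
Then $e=(\theta-\vartheta)/\|\theta-\vartheta\|$ is orthogonal to $U_t$, and the reflection $S\xi=\xi-2\la\xi,e\ra e$ swaps $\theta$ and $\vartheta$.
Hence $\E_\vartheta H(\sigma\xi,y)=\E_\theta H(\sigma S\xi,y)$ for every bounded function $H$.

Fix a real Schwartz function $\varphi$ on $\R$ such that $\int\varphi(s)e^{-isu}ds$ lies in $[0,1]$ for all $u$ and equals $1$ for $|u|\le1$.
Split $H_t=H^{\rm lo}+H^{\rm hi}$, where $H^{\rm lo}(v,y)=\int H_t(v-se/\Lambda,y)\varphi(s)\,ds$.
Since $|H_t|\le1$, the function $H^{\rm lo}$ is $\Lambda\|\varphi'\|_1$-Lipschitz along $e$. Thus
\[
|\E_\theta H^{\rm lo}(\sigma\xi,y)-\E_\vartheta H^{\rm lo}(\sigma\xi,y)|\le\Lambda\|\varphi'\|_1\cdot2\sigma\,\E|\la\xi,e\ra|\le C/\Lambda .
\]
The transform of $H^{\rm hi}$ is $\hat H_t$ times a factor in $[0,1]$ that vanishes when $|\la\omega,e\ra|\le\Lambda$.
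Now $|\la\omega,e\ra|\le\dist(\omega,U_t)$, and \eqref{eq:energy} fails for $U_t$. So $\E_y\|H^{\rm hi}(\cdot,y)\|_2^2\le\rho$.
The density of $\sigma\xi$ given $y$ is at most $\sigma^{-k}$. Hence, under both $\theta$ and $\vartheta$,
\[
\E|H^{\rm hi}(\sigma\xi,y)|\le(\sigma^{-k}\rho)^{1/2}=1/\Lambda .
\]
Together with \eqref{eq:trunc}, this gives
\begin{equation}\label{eq:inv}
|F_t(B,\theta)-F_t(B,\vartheta)|\le C/\Lambda+8(\|B\|_F^2+k)/\Lambda^2 .
\end{equation}
The right side has expectation $O(1/\Lambda)$.

\emph{Step 5: simulation by $r$ linear measurements.}
Consider a simulator that knows $B$ and $W$ but not $\theta$.
It builds the subspaces $U_t$ as above. Whenever a direction is added, it is told the coordinate of $\theta$ along the new unit vector orthogonal to the previous subspace.
It draws $Y_t$ from \eqref{eq:bit}, with $\theta$ replaced by a unit vector of its choice that has the observed projection on $U_t$.
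At the end it outputs the protocol's predictor. If the dimension reaches $r$, it stops and outputs an arbitrary predictor.
By \eqref{eq:dim} and \eqref{eq:inv}, it can be coupled with the protocol of Step~1 so that the outputs differ with probability at most $0.02+O(n/\Lambda)\le0.03$.

Let the simulator ask for further coordinates until it has exactly $r$, and let $\Pi$ be the projection on their span.
By rotation invariance and induction, the $r$ answers are distributed as the first $r$ coordinates of $\theta$.
Also, given the simulator's view, $\theta$ is uniform among unit vectors with the observed projection.
So $\theta'=2\Pi\theta-\theta$ has the same conditional law as $\theta$.
Since $\E\|\Pi\theta\|^2=r/k\le0.02$, with probability at least $0.96$ we have $\la\theta,\theta'\ra=2\|\Pi\theta\|^2-1\le0$.

On that event, which is determined by the view, no predictor is accurate for both $\theta$ and $\theta'$.
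For regression, the two excess risks sum to at least $\frac12\|\theta-\theta'\|^2\ge1$.
For classification, the two labelings disagree with probability at least $1/2$.
So the simulator is accurate with probability at most $0.52$, and the original protocol with probability at most $0.52+0.03+0.01\le0.6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each part, suppose that $T$ is below the stated bound. For small $c$ and large $C$, Proposition~\ref{prop:lower} then applies with the parameters below.
With probability at least $0.99$ we have $1+\|B\|\le\Lambda$. In that case the map $(z,\xi)\mapsto a$ has all its singular values in $[\Lambda^{-3},\Lambda]$.
Moreover, $w=(-B^\top\theta,\theta)$ has $\|w\|\le\Lambda$ and $\la w,a\ra=\sigma\la\theta,\xi\ra$.

(a) Take $p=1$ and $\Lambda=\kappa^{1/8}$. When $1+\|B\|\le\Lambda$, the law of $(\Lambda^3a,y)$ is in $\mathcal G(d,\kappa)$.
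So the output is accurate with probability at least $0.99\cdot\frac23>0.6$, a contradiction.

(b) Take $p=5\alpha$ and $\Lambda=\gamma^{-1/7}$.
Place the construction in the first $d-1$ coordinates, let $x_0=(e_d,+1)$, and let users normalize their features.
The event that $|\la\theta,\xi\ra|\ge1/\Lambda$ and $\|(z,\xi)\|\le\Lambda$ has probability at least $1-2/\Lambda$.
Conditioning $P_{B,\theta}$ on it changes the law of the $T$ samples by at most $2T/\Lambda\le0.01$ in total variation.

When $1+\|B\|\le\Lambda$, on this event we have $y\la w,a\ra\ge\Lambda^{-6}\|w\|\|a\|$.
So the conditioned mixture is in $\mathcal H(d,\gamma)$, with separator $(w/\|w\|+e_d)/\sqrt2$.
Error at most $\alpha$ on this mixture implies error at most $1/5+2/\Lambda<1/4$ under $P_{B,\theta}$.
So the output is accurate with probability at least $0.99\cdot\frac23-0.01>0.6$, a contradiction.
\end{proof}

The same proposition shows that the leading term in Theorem~\ref{thm:upper} is optimal in $d$, $L$, $\alpha$ and $\eps$ jointly.
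For $\alpha\le1/600$, use the regression instance with $x_0=(0,0)$, $p=600\alpha$ and $\tau=\alpha$.
By \eqref{eq:ls} at level $\alpha/p$, the mixture has $\Delta_\alpha\le4\alpha$.
Its excess risk is $p$ times that under $P_{B,\theta}$, and $52(\Delta_\alpha+\tau)<p/2$.
So any protocol with the guarantee of Theorem~\ref{thm:upper} for $\delta=1/3$ needs $\Omega(d^3L/(\alpha\eps)^2)$ users on these instances, which have $L=\Theta(\ln\Lambda)$.

\section{Future Work}
\label{sec:future}

Three questions remain open.
First, our lower bound needs $\kappa$ or $1/\gamma$ to exceed a fixed polynomial. For mild conditioning, SGD-type methods use fewer users than PECAN, and we do not know where the transition from $d^2$ to $d^3$ occurs.
Second, we considered protocols that consult each user once, with $\eps\le1$. It would be useful to extend the lower bound to fully interactive protocols and to find the right dependence on large $\eps$.
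Third, PECAN updates its ellipsoid $O(d^2L)$ times, and its constants are far from practical. We do not know how few rounds suffice for the optimal number of users.

\end{document}
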